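# A nonnegative decomposition of the explained Gini coefficient and a characterisation of the Gini ordering

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how the explained Gini coefficient depends on the set of covariates. In a monotone single-index model with independent covariates, it has an exact analysis of variance. Each nonempty group of covariates carries a nonnegative weight, and the Gini coefficient explained by a set is the total weight of the groups which that set meets. The same holds for two families of positively dependent covariates, though not under arbitrary dependence. Our main result is a converse. Take any continuous, scale-invariant and Lorenz-consistent inequality index. If its interactions of order two keep one sign over all monotone single-index models with independent covariates, and so do those of order three, then it is a function of the Gini coefficient or of the coefficient of variation. No differentiability or functional form is assumed. We also find every such index that shares the decomposition. For a fixed number of independent or latent-trait covariates, and under regularity conditions, one penalised Lorenz regression gives joint inference on all contributions.

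**MSC2020 subject classifications:** Primary 62P20, 62J10; secondary 91B82, 62G20.

**Keywords and phrases:** Analysis of variance, Gini coefficient, inequality of opportunity, Lorenz regression, Shapley value, single-index models.

## 1. Introduction

Let $Y\ge0$ be an economic outcome with mean $\mu\in(0,\infty)$, and let $X=(X^1,\dots,X^p)^\intercal$ be a vector of covariates. The Gini coefficient of a nonnegative variable $V$ is $\mathrm{Gi}(V):=E|V-V'|/(2E[V])$, where a prime on a random variable denotes an independent copy. The Lorenz regression of [14] works in the single-index model

$$E[Y|X]=H(Z),\qquad Z:=X^\intercal\theta_0, \tag{1}$$

where the unknown link $H$ is taken here to be nondecreasing. Its target is the explained Gini coefficient $\mathrm{Gi}(E[Y|X])$. When the covariates are circumstances beyond individual control, this measures inequality of opportunity.

Jacquemain, Heuchenne and Pircalabelu [17] combine inference on this quantity with covariate selection, and [7] allows machine learning first steps. The discussion in [17] leaves open how much each covariate contributes. The weights $\theta_0$ are not amounts of inequality, and each of them describes a covariate only in the presence of all the others. The question thus concerns the whole set function

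$$G(S):=\mathrm{Gi}(E[Y|X^S]),\qquad S\subseteq[p]:=\{1,\dots,p\},$$

where $X^S=(X^j)_{j\in S}$.

For the variance and independent covariates, the answer is Hoeffding's decomposition [15]: there are $\sigma_T^2\ge0$ such that

$$\mathrm{Var}(E[Y|X^S])=\sum_{\emptyset\ne T\subseteq S}\sigma_T^2. \tag{2}$$

For the Gini coefficient, applied work averages the increments of $G$ over all orders of entry, which gives the Shapley value [22, 12]. This can be done for any index, as can a Möbius decomposition [16]. Neither construction tells us whether a covariate contributes more or less once others are known.

We show that, under (1) and with independent covariates, there are $w_T\ge0$ such that

$$G(S)=\sum_{T\cap S\ne\emptyset}w_T \tag{3}$$

for every monotone link. The term $\sigma_T^2$ in (2) counts when all the covariates in $T$ are observed, whereas $w_T$ counts as soon as one of them is. Independent covariates are therefore always complements for the variance and always substitutes for the Gini coefficient. Formula (3) extends to latent-trait covariates and to positively dependent normal covariates.

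Our main result says that these are the only two possibilities. Among continuous, scale-invariant and Lorenz-consistent indices, only functions of the Gini coefficient or of the coefficient of variation can have interactions of orders two and three whose signs do not depend on the model. In particular, (3) characterises the Gini ordering.

The closest characterisations concern population subgroups. There, decomposability leads to the generalised entropy indices and excludes the Gini coefficient [4, 21]; see [13] for a subgroup decomposition of the Gini coefficient under other axioms. Decomposing by covariates reverses that verdict, since it retains the Gini coefficient and excludes the Theil index and the mean logarithmic deviation. Direct characterisations of the Gini ordering, such as [1], use independence axioms which make the index linear in the Lorenz curve. We assume no such axiom.

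In sensitivity analysis, [10] and [5] apply (2) to indicators and to kernel features of an output. For independent covariates, our $w_T$ are, up to the factor $1/\mu$, the terms of [5] for the kernel $\min(y,y')$. Those works measure distances between conditional distributions. To our knowledge, the fact that the same terms determine the inequality of every conditional mean is new, as are the dependent cases and the converse.

Section 2 states the decomposition and Section 3 the uniqueness results. Section 4 treats estimation and Section 5 discusses the limits of the results. Proofs are given in the appendices.

## 2. The decomposition of the explained Gini coefficient

Write $m_S:=E[Y|X^S]$ and $Z_S:=\sum_{j\in S}\theta_{0,j}X^j$. We consider three designs.

- **(D1)** Model (1) holds and $X^1,\dots,X^p$ are independent.
- **(D2)** Given a real latent variable $\xi$, the covariates are independent, and $X^j$ has density $\exp\{\xi\theta_{0,j}x-\kappa_j(\xi)\}$ with respect to some measure $\nu_j$. Also, $E[Y|X,\xi]=h(\xi)$ with $h$ nondecreasing.
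- **(D3)** Model (1) holds, $X$ is normal with invertible covariance $\Sigma$, the off-diagonal entries of $\Sigma^{-1}$ are nonpositive, and $\theta_0\neq0$ has nonnegative entries.

Under (D1), the proof only uses that $Z$ is a sum of functions of the separate $X^j$. Each $X^j$ may thus be a categorical variable or a block of mutually dependent variables. Design (D2) describes binary, count or continuous indicators of one family background, and it implies (1). In (D3), all partial correlations are nonnegative.

For a set function $v$ and disjoint sets $A,S$, the *interaction* of $A$ given $S$ is

$$\Delta_Av(S):=\sum_{B\subseteq A}(-1)^{|A|-|B|}v(S\cup B),$$

and its *order* is $|A|$. If $v$ has the form (3) and $A\ne\emptyset$, then

$$(-1)^{|A|+1}\Delta_Av(S)=\sum_{T\supseteq A,\ T\cap S=\emptyset}w_T\ \ge0. \tag{4}$$

**Theorem 2.1.** *Under each of (D1), (D2) and (D3), there are unique numbers $w_T\ge0$, $\emptyset\ne T\subseteq[p]$, such that (3) holds for all $S$. Under (D1),*

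$$w_T=\frac1\mu\int_0^\infty\sigma_T^2(t)\,dt,$$

*where $\sigma_T^2(t)$ are the terms of (2) for the response $\mathbb 1\{H(Z)>t\}$. Under (D1) or (D2), $m_S=H_S(Z_S)$ with $H_S$ nondecreasing, and*

$$G(S)=\frac{1}{2\mu}E[(Y-Y')\,\mathrm{sign}(Z_S-Z_S')]. \tag{5}$$

**Corollary 2.2.** *Assume (D1), (D2) or (D3).*

1. *In every order of entry, the increment of covariate $j$ lies between $G([p])-G([p]\setminus\{j\})$ and $G(\{j\})$. Its Shapley value is $\sum_{T\ni j}w_T/|T|$.*
2. *After $k$ steps, forward selection on $G$ attains at least $(1-1/e)\max_{|S|\le k}G(S)$.*
3. *For all $S$, $G([p])\le G(S)+G(S^c)$. If $S$ is a random set with $P(j\in S)\ge\tau>0$ for every $j$, then $G([p])\le E[G(S)]/\tau$.*

Unobserved circumstances make $G(S)$ a lower bound on inequality of opportunity. Part 3 limits the average loss: if each circumstance has an even chance of being recorded, at least half of the explained Gini coefficient is recovered on average. By (2), the opposite inequality holds for the variance when independent covariates are recorded independently with probability one half.

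Some restriction on dependence is necessary. Let $X^1$ and $Z$ be independent standard normal variables, let $X^2=Z-X^1$, and let $H$ be strictly increasing. Then $G(\{1\})=0$ and $G(\{2\})<G(\{1,2\})$, which contradicts (3).

## 3. Uniqueness of the decomposition

### 3.1. The inequality index

An *inequality index* is a real function $I$ of finitely supported distributions on $(0,\infty)$ with the following properties.

- **(I1)** It is scale invariant and vanishes at constants.
- **(I2)** It does not increase when the Lorenz curve rises pointwise.
- **(I3)** It is continuous along weakly convergent sequences supported in a common compact subset of $(0,\infty)$.

A *finite model* consists of finitely many independent, finitely supported covariates and a response $Y=H(X^1+\dots+X^p)$, with $H$ positive and nondecreasing. By (I3), requiring $H$ to be strictly increasing would change nothing below. Put $v_I(S):=I(E[Y|X^S])$.

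The interactions of order $k$ have *constant sign* if $\Delta_Av_I(S)\le0$ for all finite models and all disjoint $A,S$ with $|A|=k$, or if the reverse inequality holds for all of them.

**Theorem 3.1.** *Let $I$ be an inequality index whose interactions of order two have constant sign, and whose interactions of order three have constant sign.*

1. *If those of order two are nonpositive, then $I$ is a continuous nondecreasing function of the Gini coefficient.*
2. *If they are nonnegative, then $I$ is a continuous nondecreasing function of the coefficient of variation.*

Both cases occur. The Gini coefficient gives the first by (4), and the squared coefficient of variation gives the second by (2).

**Theorem 3.2.** *Let $I$ be an inequality index. Then $v_I$ has the form (3) with nonnegative weights in every finite model if and only if*

$$I=\sum_{k\ge1}c_k\{1-(1-\mathrm{Gi})^k\}$$

*for some summable sequence $c_k\ge0$.*

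The assumption on order three cannot be dropped from Theorem 3.1. For $1<\nu<2$, the generalised Gini index $1-\int_0^\infty P(V>t)^\nu dt/E[V]$ is not a function of the Gini coefficient, yet its interactions of order two are nonpositive (Remark A.2).

The proof of Theorem 3.1 is geometric. The Lorenz curve of a discrete distribution is a convex polygon. Suitable finite models show that, to first order, the index is unchanged when one side of the polygon turns about its midpoint. These motions and their commutators span all directions that preserve the area under the curve, so the index depends on that area alone.

### 3.2. The regression model

The single-index structure is also forced, up to transformations of the separate covariates.

**Proposition 3.3.** *Let $p\ge3$ and $E[Y|X]=m(X)$, where $m$ is positive and continuous on a product of open intervals, and strictly monotone in each argument. The following are equivalent.*

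1. *For every $S$, $G([p])\le G(S)+G(S^c)$ under every finitely supported law of $X$ that makes $X^S$ and $X^{S^c}$ independent.*
2. *$m(x)=H(f_1(x^1)+\dots+f_p(x^p))$ for a strictly increasing $H$ and continuous $f_j$.*

## 4. Estimation of the contributions

By (5), the submodels need not be refitted. Given an i.i.d. sample $(X_i,Y_i)_{i\le n}$ and an estimator $\hat\theta$ from the full model, put $\hat Z_{S,i}:=\sum_{j\in S}\hat\theta_jX_i^j$ and

$$\hat\rho_{S,i}:=\frac1n\sum_{l=1}^n(Y_i-Y_l)\,\mathrm{sign}(\hat Z_{S,i}-\hat Z_{S,l}),\qquad \hat G(S):=\frac{1}{2n\overline Y}\sum_{i=1}^n\hat\rho_{S,i}.$$

In the absence of ties, $\hat G([p])$ is the estimator of [17]. We use the following conditions, with $p$ fixed.

- **(RC1)** $E[Y^2]<\infty$, $X$ is bounded, and each $H_S$ is Lipschitz on the support of $Z_S$.
- **(RC2)** If $S$ contains only covariates with $\theta_{0,j}\ne0$, then $P(Z_S=Z_S',\,X^S\ne (X')^S)=0$.
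- **(RC3)** $\hat\theta-\theta_0=O_p(n^{-1/2})$ and, with probability tending to one, $\hat\theta_j=0$ whenever $\theta_{0,j}=0$.

Condition (RC3) is what Theorems 2.1 and 2.2 of [17] establish, under their assumptions, for a local maximiser of the SCAD-penalised criterion.

**Theorem 4.1.** *Assume (D1) or (D2), and (RC1)–(RC3). Let $\rho_S:=E[(Y-Y')\,\mathrm{sign}(Z_S-Z_S')\,|\,X,Y]$ and*

$$\zeta_S:=\{\rho_S-G(S)(Y+\mu)\}/\mu.$$

*Then $\sqrt n\,(\hat G(S)-G(S))_{S\subseteq[p]}$ converges in distribution to a centred normal vector with the covariance matrix of $(\zeta_S)_S$. This matrix is consistently estimated by the sample covariance of $\{\hat\rho_{S,i}-\hat G(S)(Y_i+\overline Y)\}/\overline Y$.*

The weights $w_T$ and the Shapley values are linear in $G$, so their plug-in estimators are jointly asymptotically normal too. The limit may be degenerate. For instance, under (D1), an inactive covariate receives an estimated contribution of exactly zero with probability tending to one.

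## 5. Discussion

Under (D1)–(D3), the contribution of a covariate to the explained Gini coefficient is a sum of nonnegative terms. It consists of a part $w_{\{j\}}$ which no other covariate can replace, and of parts shared with the others. Theorem 3.1 gives a reason for using the Gini coefficient in such an exercise. Apart from functions of it and of the coefficient of variation, every index satisfying (I1)–(I3) has interactions of both signs at order two or three, even with independent covariates.

We do not determine all covariate distributions for which (3) holds, and the example in Section 2 shows that some must be excluded. Nor do we classify the indices that satisfy only the condition of order two. Inference when $p$ grows with $n$ is not treated.

## Appendix A: Proofs for the decomposition

For $V\ge0$ with quantile function $Q_V$, let $L_V(u):=\int_0^uQ_V$. This is the Lorenz curve when $E[V]=1$. We have

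$$E[V]\,\mathrm{Gi}(V)=E[V]-2\int_0^1L_V(u)\,du=\int_0^\infty P(V>t)P(V\le t)\,dt. \tag{6}$$

The next lemma involves the averaging of conditional quantile functions, which is familiar in the measurement of inequality of opportunity; see [2].

**Lemma A.1.** *Assume (D1) and let $m=H(Z)$. Then $m_S=H_S(Z_S)$ with $H_S$ nondecreasing, and*

$$L_{m_S}(u)=E[L_{m|X^{S^c}}(u)],$$

*where the curve on the right is computed from the conditional law of $m$ given $X^{S^c}$.*

*Proof.* By independence, $H_S(z)=E[H(z+Z_{S^c})]$, which is nondecreasing. Let $q$ be the quantile function of $Z_S$. For almost every $u$, the $u$-quantile of $m_S$ is $E[H(q(u)+Z_{S^c})]$, and the conditional $u$-quantile of $m$ is $H(q(u)+Z_{S^c})$. Integrate in $u$. □

*Proof of Theorem 2.1.* Taking $A=T$ and $S=T^c$ in (4) expresses $w_T$ linearly in $G$. This gives uniqueness, and shows that nonnegative mixtures of functions of the form (3) have that form. Moreover, whenever $m_S$ is a nondecreasing function of $Z_S$,

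$$|m_S-m_S'|=(m_S-m_S')\,\mathrm{sign}(Z_S-Z_S'),$$

and (5) follows by conditioning.

*Design (D1).* Lemma A.1 and (6) give

$$\mu G(S)=\int_0^\infty E\big[\mathrm{Var}(\mathbb 1\{H(Z)>t\}\,|\,X^{S^c})\big]\,dt. \tag{7}$$

By (2), the integrand equals $\sum_{T\not\subseteq S^c}\sigma_T^2(t)$. This is the claim.

*Design (D2).* The posterior law of $\xi$ given $X^S$ is proportional to $\exp\{\xi Z_S-\sum_{j\in S}\kappa_j(\xi)\}$ times its prior law. This family has monotone likelihood ratio in $Z_S$, so $m_S$ is a nondecreasing function of $Z_S$. Put

$$\gamma_{a,b}(S):=E[\mathrm{sign}(Z_S-Z_S')\,|\,\xi=a,\xi'=b].$$

By (5) and symmetry,

$$\mu G(S)=E\big[\mathbb 1\{\xi>\xi'\}\,(h(\xi)-h(\xi'))\,\gamma_{\xi,\xi'}(S)\big].$$

Fix $a>b$. The likelihood ratio of $X$ under $\xi=a$ with respect to $\xi=b$ is $\tilde Y=ce^{(a-b)Z}$ for a constant $c>0$. Drawing both $X$ and $X'$ under $\xi=b$, we get

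$$\gamma_{a,b}(S)=E[\tilde Y\,\mathrm{sign}(Z_S-Z_S')]=\tfrac12E[(\tilde Y-\tilde Y')\,\mathrm{sign}(Z_S-Z_S')].$$

This is (5) for the response $\tilde Y$, which has mean one and satisfies (D1). Hence $\gamma_{a,b}$ has the form (3), and so does $G$.

*Design (D3).* Centre and rescale so that $\Sigma^{-1}$ has unit diagonal and $\mathrm{Var}(Z)=1$. The matrix $R:=\mathrm{Id}-\Sigma^{-1}$ is symmetric, has nonnegative entries, and has all eigenvalues below one. By the Perron–Frobenius theorem, its spectral radius is below one, and so is that of each principal submatrix. We may thus use the walk expansion of [19], whose link with supermodularity appears in [9]:

$$q(S):=\mathrm{Var}(Z|X^S)=\sum_{n\ge0}\ \sum_{j_0,\dots,j_n\notin S}\theta_{0,j_0}R_{j_0j_1}\cdots R_{j_{n-1}j_n}\theta_{0,j_n}.$$

All terms are nonnegative and $q(\emptyset)=1$. Hence $q(S)=P(\mathcal R\cap S=\emptyset)$ for a random nonempty set $\mathcal R$, namely the set of sites visited by a walk drawn with these weights.

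Now $Z$ is the sum of the independent normal variables $E[Z|X^S]$ and $Z-E[Z|X^S]$. The second has variance $q(S)$, and $m_S$ is the conditional mean of $H(Z)$ given the first. Apply (7) to these two variables. If $f_k(t)$ are the orthonormal Hermite coefficients of $z\mapsto\mathbb 1\{H(z)>t\}$, Mehler's formula yields

$$\mu G(S)=\sum_{k\ge1}\{1-q(S)^k\}\int_0^\infty f_k(t)^2dt.$$

Finally, $1-q(S)^k$ is the probability that the union of $k$ independent copies of $\mathcal R$ meets $S$. It therefore has the form (3). □

*Proof of Corollary 2.2.* The increment of $j$ after $S$ is the sum of the $w_T$ with $j\in T$ and $T\cap S=\emptyset$. Also, $j$ is the first member of $T$ in a fraction $1/|T|$ of all orders. This proves part 1. Part 2 is the guarantee of [20] for nondecreasing submodular functions vanishing at $\emptyset$. For part 3, each nonempty $T$ meets $S$ or $S^c$, and it meets the random set with probability at least $\tau$. □

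**Remark A.2.** For a given mean, the generalised Gini index of Section 3.1 is affine in $L_V$. By Lemma A.1,

$$v_I(S)=1-\frac1\mu\int_0^\infty E[P(Y>t\,|\,X^{S^c})^\nu]\,dt.$$

For $1<\nu<2$, the functional $f\mapsto E[f^\nu]-E[f]^\nu$ is convex on nonnegative variables [18]. Apply it to the average over $X^j$ alone. Jensen's inequality then shows that the increment of $T\mapsto E[E[f|X^T]^\nu]$ due to $j$ is nondecreasing in $T$. Thus $v_I$ has nonpositive interactions of order two.

## Appendix B: Proofs of the uniqueness results

Fix $\bar w\in(0,1)$, and let $\mathcal W$ be the set of finitely supported laws on $[0,1]$ with mean $\bar w$. We identify the law of $W$ with the convex polygonal function $C_W(u):=E[(u-W)_+]$. Weak convergence in $\mathcal W$ is uniform convergence of these functions, and

$$\int_0^1C_W(u)\,du=\tfrac12\{\mathrm{Var}(W)+(1-\bar w)^2\}. \tag{8}$$

An *admissible model* is a variable $W$, with law in $\mathcal W$, that is a nondecreasing function of a sum of independent, finitely supported covariates. For $J:\mathcal W\to\mathbb R$, put $v_J(S):=J(E[W|X^S])$.

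**Proposition B.1.** *Let $J$ be continuous, and nondecreasing for the pointwise order of the functions $C_W$. Suppose that, over all admissible models, the interactions of $v_J$ of order two are nonnegative and those of order three have constant sign. Then $J(W)$ depends only on $\mathrm{Var}(W)$.*

*Proof.* We begin with two observations. First, monotonicity bounds $J$ between its values at the constant $\bar w$ and at the Bernoulli law. Let $\omega$ be the difference of these values. Suppose that a model is symmetric in i.i.d. covariates $B_1,\dots,B_n$, that it has one further covariate carrying the same information as a variable $W_0$, and that $E[W|W_0]=W_0$. Nonnegativity at order two then gives

$$n\{J(E[W|W_0,B_1])-J(W_0)\}\le J(W)-J(W_0)\le\omega. \tag{9}$$

Second, admissible models can be built by *local modification*. Let $W_0$ have its law in $\mathcal W$, and select some consecutive atoms. On these atoms, replace $W_0$ by a nondecreasing function of $W_0+X^1+\dots+X^p$, with new independent covariates. Suppose that the mean is preserved and that the new values stay in $[0,1]$ and between the neighbouring atoms. The result is then admissible. Indeed, take as a further covariate a strictly increasing function of $W_0$ which is the identity on the selected atoms and places the other atoms far from them and from each other.

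*Step 1: $J$ is Lipschitz.* Let $\mathcal W_\delta$ consist of the laws in $\mathcal W$ supported in $[\delta,1-\delta]$ whose smallest atom has mass at least $\delta$. We claim that

$$|J(C)-J(\tilde C)|\le2\omega\delta^{-3}\|C-\tilde C\|_\infty,\qquad C,\tilde C\in\mathcal W_\delta. \tag{10}$$

Let $W_0$ have law $C$. Take $0<\eta\le\delta$, $n=\lfloor\delta/\eta\rfloor$ and independent Bernoulli$(\eta)$ variables $B_l$. Set $W=1$ if some $B_l=1$, and $W=1-(1-W_0)/(1-\eta)^n$ otherwise. This is a nondecreasing function of $W_0+2\sum_l B_l$. It takes values in $[0,1]$ because $(1-\eta)^n\ge1-\delta$, and $E[W|W_0]=W_0$.

The variable $E[W|W_0,B_1]$ equals $1$ if $B_1=1$ and $1-(1-W_0)/(1-\eta)$ otherwise. Its law is $C^\eta(u):=C(u+\eta(1-u))$, $u\in[0,1]$. By (9), $J(C^\eta)-J(C)\le2\omega\eta/\delta$.

Let $d=\|C-\tilde C\|_\infty$. We may assume $0<d\le\delta^3$, since (10) is otherwise trivial. Choose $\eta=d/\delta^2$. Below its smallest atom, $\tilde C$ vanishes, and above $1-\delta$ it equals $C$. In between,

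$$C^\eta(u)\ge\tilde C(u+\eta(1-u))-d\ge\tilde C(u)+\delta^2\eta-d=\tilde C(u).$$

Hence $\tilde C\le C^\eta$ everywhere and $J(\tilde C)\le J(C^\eta)$. Exchanging $C$ and $\tilde C$ proves (10).

*Step 2: tangents at a polygon.* Fix $N\ge2$, $u_0$ and $\pi_0$. Let $\Omega$ be the set of laws in $\mathcal W$ with atoms $0<u_0<u_1<\dots<u_N<1$ and positive masses $\pi_0,\dots,\pi_N$. Such a law is $C=\max(0,\ell_0,\dots,\ell_N)$, where $\ell_i(u)=s_iu-r_i$ is the side starting at $u_i$. For $i\ge1$,

$$\pi_i=s_i-s_{i-1},\qquad u_i=(r_i-r_{i-1})/\pi_i. \tag{11}$$

The lines $\ell_0$ and $\ell_N$ are fixed, and the coordinates $(s_i,r_i)_{1\le i<N}$ identify $\Omega$ with an open subset of $\mathbb R^{2N-2}$. By (10) and Rademacher's theorem, $J$ is differentiable almost everywhere on $\Omega$. Until the end of Step 5, fix a point of differentiability $C$ and an index $1\le i<N$. Write $a=u_i$ and $b=u_{i+1}$.

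Let $\mathcal K$ be the cone of finite sums of hinges $c(x-u)_+$ (first kind) and $c(u-x)_+$ (second kind), with $c\ge0$ and $x\in[a,b]$. For $k\in\mathcal K$ and small $\epsilon>0$, put

$$C[\epsilon k]:=\max(C,\ell_i+\epsilon k),\qquad \Lambda_\epsilon(k):=\{J(C[\epsilon k])-J(C)\}/\epsilon.$$

The law $C[\epsilon k]$ is obtained from $C$ as follows. A hinge of the first kind moves mass $\epsilon c$ from $a$ to $x$, and one of the second kind moves mass $\epsilon c$ from $b$ to $x$. What remains of each of the two atoms is shifted outwards by $O(\epsilon)$, so that the mass coming from that atom keeps its mean.

For small $\epsilon$, these laws lie in a fixed $\mathcal W_\delta$, and they agree with $C$ outside an $O(\epsilon)$-neighbourhood of $[a,b]$. By (10), there is a constant $M$ such that

$$\limsup_{\epsilon\to0}|\Lambda_\epsilon(k)-\Lambda_\epsilon(\tilde k)|\le M\max_{[a,b]}|k-\tilde k|.$$

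A diagonal argument on a countable dense subset of $\mathcal K$ gives a sequence $\epsilon_n\to0$ along which $\Lambda_{\epsilon_n}$ converges pointwise. Call any such limit $\Lambda$ a *tangent*. Tangents are nonnegative, vanish at $0$, and are $M$-Lipschitz for the maximum norm on $[a,b]$. If $\Lambda$ is a tangent, so is $\Lambda(t\,\cdot)/t$ for $t>0$. By the same diagonal argument, pointwise limits of tangents are tangents.

*Step 3: some tangent is additive.* We first show that every tangent satisfies

$$\Lambda(k_0+k_1+k_2)-\Lambda(k_0+k_1)\ge\Lambda(k_0+k_2)-\Lambda(k_0). \tag{12}$$

List the hinges making up $k_0,k_1,k_2$, with parameters $(c_l,x_l)$, and attach an independent Bernoulli variable $B_l$ to each. For the first kind, take success probability $\epsilon c_l/\pi_i$ and put $d_l=x_l-a$. For the second kind, take $\epsilon c_l/\pi_{i+1}$ and put $d_l=x_l-b$.

Let $W_0$ have law $C$. On the event $W_0\in\{a,b\}$, let $V$ be the point of $[a,b]$ nearest to $W_0+\sum_ld_lB_l$. Since $E[V|W_0]=W_0+O(\epsilon)$ on this event, an increasing affine map within $O(\epsilon)$ of the identity turns $V$ into a variable $W$ with $E[W|W_0]=W_0$. Put $W=W_0$ elsewhere. This is a local modification.

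Reveal $W_0$ and some of the $B_l$, and let $k$ be the sum of the corresponding hinges. Given $W_0=a$, the conditional mean of $W$ behaves as follows.

- With probability $\epsilon c_l/\pi_i+O(\epsilon^2)$, a given revealed $B_l$ of the first kind is the only revealed success. The conditional mean is then $x_l+O(\epsilon)$.
- With probability $O(\epsilon)$, the only revealed success is of the second kind. The conditional mean is then $a+O(\epsilon)$.
- With probability $O(\epsilon^2)$, there are several revealed successes.
- Otherwise, the conditional mean is a constant $a+O(\epsilon)$.

Couple this variable in the natural way with the mass of $C[\epsilon k]$ that comes from $a$. Outside a main event of probability $1-O(\epsilon)$, on which both variables are constant, the expected absolute difference is $O(\epsilon^2)$. Both variables have mean $a$, so the two constants also differ by $O(\epsilon^2)$. The same holds given $W_0=b$.

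The law of the conditional mean is therefore within $O(\epsilon^2)$ of $C[\epsilon k]$ in maximum norm. By (10), this error disappears after dividing by $\epsilon$ and passing to the limit. Nonnegativity at order two, summed over pairs of hinges from $k_1$ and $k_2$, gives (12).

By (12) and continuity, $t\mapsto\Lambda(tk)$ is convex. Hence $\lim_{t\downarrow0}\Lambda(tk)/t$ exists and defines a positively homogeneous tangent. From now on $\Lambda$ denotes this tangent. Using (12) twice,

$$\Lambda(k_2)\le\Lambda(k_1+k_2)-\Lambda(k_1)\le\frac{\Lambda(k_1+nk_2)-\Lambda(k_1)}{n}.$$

By homogeneity and continuity, the right-hand side tends to $\Lambda(k_2)$ as $n\to\infty$. Thus $\Lambda$ is additive.

For $x\in[a,b]$, define

$$\phi(x):=\Lambda((x-\cdot)_+),\qquad\chi(x):=\Lambda((\cdot-x)_+).$$

These functions are continuous and $\phi(a)=\chi(b)=0$. On $[a,b]$, nonnegative constants agree with elements of $\mathcal K$, and $(x-u)_++(u-a)_+=(u-x)_++(x-a)$. It follows that $\phi-\chi$ is affine.

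*Step 4: $\phi$ is a polynomial of degree at most two.* Let $e_1,e_2,e_3$ be independent uniform signs. For $x\in(a,b)$ and small $t$ of either sign, put

$$U:=x+2|t|(e_1+2e_2+4e_3)+t(e_1e_2+e_1e_3+e_2e_3).$$

The index $e_1+2e_2+4e_3$ takes eight distinct values, two units apart, and the last bracket takes values in $\{-1,3\}$. Hence $U$ is a nondecreasing function of the index.

Start from the law $C[\epsilon(x-\cdot)_+]$ and replace its atom at $x$ by $U$. This is a local modification. Let $U_S:=E[U|e_j,\,j\in S]$. Revealing the initial variable and the signs in $S$ gives exactly the law $C[\epsilon k_S]$, where $k_S(u)=E[(U_S-u)_+]$. By additivity, $\Lambda(k_S)=E[\phi(U_S)]$. The assumption on order three now shows that

$$\sum_{S\subseteq\{1,2,3\}}(-1)^{3-|S|}E[\phi(U_S)] \tag{13}$$

has a sign that depends neither on $x$ nor on $t$. On a slightly smaller interval, this property passes to the convolution $\tilde\phi$ of $\phi$ with a smooth density of small support.

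Put $\lambda_j=2^j|t|$. Then $E[U_S-x]=0$ and

$$E[(U_S-x)^2]=\sum_{j\in S}\lambda_j^2+\binom{|S|}{2}t^2,$$

$$E[(U_S-x)^3]=6t\sum_{\{j,l\}\subseteq S}\lambda_j\lambda_l+6t^3\,\mathbb 1\{|S|=3\}.$$

Only the last term survives the alternating sum. By Taylor's formula, (13) for $\tilde\phi$ equals $t^3\tilde\phi'''(x)+O(t^4)$. Since $t$ can have either sign, $\tilde\phi'''=0$. Letting the support of the density shrink shows that $\phi$ is a polynomial of degree at most two on $[a,b]$. So is $\chi$, with the same coefficient of $x^2$.

*Step 5: turning a side about its midpoint.* We show that $\phi'(a)=0$. Fix an integer $q\ge1$ and a number $\varrho>0$ smaller than the distances from $a$ to the adjacent atoms. Put $\eta=\epsilon/\pi_i$ and $n=\lfloor q/\eta\rfloor$. With independent Bernoulli$(\eta)$ variables $B_l$, replace the atom $a$ of $C$ by

$$a+\varrho\big(\mathbb 1\{B_1+\dots+B_n>q\}-P(B_1+\dots+B_n>q)\big).$$

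Revealing $W_0$ and $B_1$ turns this into $a+\varrho\tau(B_1-\eta)$, where $\tau=P(B_2+\dots+B_n=q)$. The resulting law is $C[\epsilon(x_\epsilon-\cdot)_+]$ with $x_\epsilon=a+\varrho\tau(1-\eta)$.

As $\epsilon\to0$, we have $n\epsilon\to q\pi_i$ and $\tau\to\tau_q:=e^{-q}q^q/q!$. Therefore (9) and (10) give

$$0\le\phi(a+\varrho\tau_q)\le\frac{\omega}{q\pi_i}.$$

Since $\tau_q$ is of exact order $q^{-1/2}$, it follows that $\phi'(a)=0$. The mirror construction at $b$ gives $\chi'(b)=0$.

Consequently, $\phi(x)=c(x-a)^2$ and $\chi(x)=c(b-x)^2$ with the same $c$, and $\phi(b)=\chi(a)$. Now $C[\epsilon(b-\cdot)_+]$ and $C[\epsilon(\cdot-a)_+]$ are the elements of $\Omega$ obtained by adding $\epsilon(b-u)$ and $\epsilon(u-a)$ to $\ell_i$. Thus $\phi(b)$ and $\chi(a)$ are directional derivatives of $J$ at $C$. Subtracting them, we conclude that

$$\mathcal V_iJ=0\ \text{ almost everywhere on }\Omega,\qquad \mathcal V_i:=\frac{\partial}{\partial s_i}+\frac{u_i+u_{i+1}}2\,\frac{\partial}{\partial r_i}, \tag{14}$$

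for every $1\le i<N$.

*Step 6: commutators.* The vector fields $\mathcal V_i$ turn the sides about their midpoints. The same fields and their commutators arise in the study of outer billiards [11]. Let $g_i=u_{i+1}-u_i$. For $1\le i\le N-2$, (11) gives

$$\mathcal V_iu_{i+1}=\frac{g_i}{2\pi_{i+1}},\qquad\mathcal V_{i+1}u_{i+1}=\frac{g_{i+1}}{2\pi_{i+1}},\qquad\mathcal V_iu_{i+2}=\mathcal V_{i+1}u_i=0.$$

Hence

$$[\mathcal V_i,\mathcal V_{i+1}]=\frac1{4\pi_{i+1}}\Big(g_i\frac{\partial}{\partial r_{i+1}}-g_{i+1}\frac{\partial}{\partial r_i}\Big).$$

Because $J$ is locally Lipschitz, (14) holds in the sense of distributions. As the fields are smooth, their commutators also annihilate $J$. So, almost everywhere, $g_i^{-1}\partial J/\partial r_i$ does not depend on $i$.

The area $\mathcal A:=\int_0^1C$ satisfies $\partial\mathcal A/\partial r_i=-g_i\ne0$ and $\mathcal V_i\mathcal A=0$. Therefore $\nabla J$ is almost everywhere a multiple of $\nabla\mathcal A$. In smooth local coordinates with $\mathcal A$ as first coordinate, the other partial derivatives of the Lipschitz function $J$ vanish almost everywhere. Thus $J$ is locally a function of $\mathcal A$. By (8), $J$ is constant along every path in $\Omega$ on which the variance is constant.

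*Step 7: conclusion.* Let $P_0,P_1\in\mathcal W$ have the same variance. By continuity, we may shrink both towards $\bar w$ by a common factor, and so assume that they are supported in $(0,1)$. Choose $P_*\in\mathcal W$ with at least three atoms, all in $(0,1)$, the smallest of which lies below the supports of $P_0$ and $P_1$. For fixed $\kappa\in(0,1)$, the mixtures

$$\kappa P_*+(1-\kappa)\{(1-t)P_0+tP_1\},\qquad0<t<1,$$

belong to one set $\Omega$ and have the same variance. Hence $J$ is constant on them. Letting $t$ tend to $0$ and to $1$, and then $\kappa\to0$, gives $J(P_0)=J(P_1)$. □

*Proof of Theorem 3.1.* By scale invariance, it is enough to compare distributions with mean one. Any two of them are supported in some $[\alpha,\beta]$ with $0<\alpha<1<\beta$.

For part 2, apply Proposition B.1 to $J(W)=I(\alpha+(\beta-\alpha)W)$, with $\bar w=(1-\alpha)/(\beta-\alpha)$. It is monotone by (I2), because the convex order and the Lorenz order agree for equal means.

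For part 1, we exchange the roles of distribution and quantile functions, as in the dual theory of [23]. Take $\bar w=(\beta-1)/(\beta-\alpha)$. As $W$ ranges over $\mathcal W$,

$$L^W(u):=\alpha u+(\beta-\alpha)C_W(u),\qquad u\in[0,1],$$

ranges over the Lorenz curves of all finitely supported laws on $[\alpha,\beta]$ with mean one. By (8), the Gini coefficient of $L^W$ is

$$1-2\int_0^1L^W=(1-\alpha)\bar w-(\beta-\alpha)\mathrm{Var}(W). \tag{15}$$

Define $J(W):=-I(L^W)$. It is nondecreasing by (I2). It is continuous by (I3), since uniform convergence of these Lorenz curves implies weak convergence of the laws.

Consider an admissible model $W=K(Z)$ with $Z=X^1+\dots+X^p$. As $K$ is nondecreasing with values in $[0,1]$, there is an independent, finitely supported $X^0$ with $P(X^0\le z)=K(z)$ on the support of $Z$. Put $Y=\alpha$ if $X^0\le Z$ and $Y=\beta$ otherwise. This is a finite model in the covariates $X^0,-X^1,\dots,-X^p$, and $E[Y]=1$.

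For $T\subseteq[p]$, we have $P(Y=\alpha|X^T)=W_T:=E[W|X^T]$. Hence

$$L_{Y|X^T}(u)=\alpha u+(\beta-\alpha)(u-W_T)_+.$$

By Lemma A.1, the conditional mean of $Y$ given the covariates outside $T$ has Lorenz curve $L^{W_T}$. Therefore $v_J(T)=-v_I(\{0\}\cup([p]\setminus T))$, and

$$\Delta_Av_J(T)=(-1)^{|A|+1}\,\Delta_Av_I\big(\{0\}\cup([p]\setminus(T\cup A))\big). \tag{16}$$

The hypotheses of Proposition B.1 follow. So $J$ depends only on the variance and, by (15), $I$ depends only on the Gini coefficient.

In both parts, the resulting function is continuous and nondecreasing. To see this, apply (I2) and (I3) along $1+t(V-1)$, $0\le t\le1$, where both the Gini coefficient and the coefficient of variation are proportional to $t$. □

*Proof of Theorem 3.2.* In a finite model, Theorem 2.1 gives $G(S)=P(\mathcal T\cap S\ne\emptyset)$ for a random set $\mathcal T$. This set equals $T$ with probability $w_T$ and is empty with probability $1-G([p])$. Taking the union of $k$ independent copies shows that $1-(1-G)^k$ has the form (3). This proves sufficiency.

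Conversely, (4) and Theorem 3.1 give $I=\psi(\mathrm{Gi})$ with $\psi$ continuous on $[0,1)$ and $\psi(0)=0$. By (4) and (16), the interactions of $v_J$ of every order $k\ge1$ are nonnegative.

Fix $\bar w$. For $g\in(0,\bar w)$, choose $\alpha=1-g/\bar w$ and $\beta=\alpha+g/\{\bar w(1-\bar w)\}$. Take $W=\bar w+t(e_1+\dots+e_k)$ with independent uniform signs and small $t$. Let $F(x):=-\psi(1-x)$. By (15),

$$v_J(T)=F(1-g+|T|\eta),\qquad\eta=(\beta-\alpha)t^2.$$

Since $\bar w$ is arbitrary, the $k$th forward differences of $F$ are nonnegative for all small steps, locally uniformly on $(0,1)$. A $k$th difference with step $n\eta$ is a sum of $k$th differences with step $\eta$, so the same is true for all steps.

In particular, $F$ is nondecreasing and convex, and thus extends continuously to $[0,1]$. By Bernstein's theorem [8, Section VII.2], a continuous function on $[0,1]$ with nonnegative forward differences of all orders $k\ge1$ has the form $F(0)+\sum_{k\ge1}c_kx^k$, with $c_k\ge0$ summable. Since $F(1)=0$, we obtain $\psi(g)=\sum_kc_k\{1-(1-g)^k\}$. □

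*Proof of Proposition 3.3.* Statement 2 implies statement 1 by Theorem 2.1, applied to the two blocks $X^S$ and $X^{S^c}$.

Assume statement 1. Let $S$ be a nonempty proper subset, and write $m(x,y)$ with $x$ the coordinates in $S$. Suppose that $m(x,y)\ge m(\tilde x,y)$ but $m(x,\tilde y)<m(\tilde x,\tilde y)$. A small change in one coordinate of $x$ makes both inequalities strict. Let $X^S$ be uniform on $\{x,\tilde x\}$. Independently, let $X^{S^c}$ take the values $y,\tilde y$ with positive probabilities chosen so that $E[m(x,X^{S^c})]=E[m(\tilde x,X^{S^c})]$.

Then $G(S)=0$. The variable $m_{S^c}$ is a conditional expectation of $m(X)$ with strictly smaller variance. Its Lorenz curve thus lies above that of $m(X)$ and differs from it, so $G(S^c)<G([p])$. This contradicts statement 1.

The ordering that $m$ induces on any group of coordinates is therefore independent of the other coordinates. Debreu's theorem [6] states that a continuous complete preorder with this property, on a product of connected separable spaces with at least three essential factors, has a continuous additive representation. This is statement 2. □

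## Appendix C: Asymptotic properties of the estimators

*Proof of Theorem 4.1.* By (RC3) and (5), we may assume that $S$ contains only active covariates. Put $D=X^S-(X')^S$ and consider the symmetric kernels

$$k_\theta=\tfrac12(Y-Y')\,\mathrm{sign}(\theta_S^\intercal D).$$

Let $\Gamma(\theta)=E[k_\theta]$ and let $U_n(\theta)$ be the corresponding U-statistic. Then $\Gamma(\theta_0)=\mu G(S)$ and $\hat G(S)=(1-1/n)U_n(\hat\theta)/\overline Y$.

Suppose that $\|\theta-\theta_0\|\le\eta$. By (RC1) and (RC2), there is a constant $c$ such that, almost surely, $k_\theta\ne k_{\theta_0}$ only on the event

$$\mathcal E_\eta:=\{0<|Z_S-Z_S'|\le c\eta\}.$$

Since $P(\mathcal E_\eta)\to0$ as $\eta\to0$, we have $k_\theta\to k_{\theta_0}$ in $L^2$ as $\theta\to\theta_0$. Since $H_S$ is Lipschitz,

$$|\Gamma(\theta)-\Gamma(\theta_0)|\le E[|m_S-m_S'|\,\mathbb 1_{\mathcal E_\eta}]=o(\eta).$$

The kernels form a measurable VC-subgraph class with a square-integrable envelope. For such classes, the process $\sqrt n\,(U_n-\Gamma)$ is asymptotically equicontinuous for the $L^2$ distance between kernels [3]. With (RC3), this gives $U_n(\hat\theta)=U_n(\theta_0)+o_p(n^{-1/2})$. Hoeffding's projection yields

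$$U_n(\theta_0)-\mu G(S)=\frac1n\sum_{i=1}^n\{\rho_{S,i}-2\mu G(S)\}+o_p(n^{-1/2}).$$

The delta method for the division by $\overline Y$ produces the influence function $\zeta_S$. The multivariate central limit theorem then gives the joint limit.

For the covariance, it suffices to show that $n^{-1}\sum_i(\hat\rho_{S,i}-\rho_{S,i})^2\to0$ in probability. With $\theta_0$ in place of $\hat\theta$, this average has expectation $O(1/n)$. On the event $\|\hat\theta-\theta_0\|\le\eta$, the Cauchy–Schwarz inequality bounds the mean squared effect of that replacement by a variable with expectation at most $4E[(Y-Y')^2\mathbb 1_{\mathcal E_\eta}]$. This tends to zero with $\eta$. □
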